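# The NetSMF Error Bound as a Difference of Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the approximation guarantee of NetSMF, the network embedding algorithm of Qiu et al. (WWW 2019). Their main theorem bounds the Frobenius distance between the dense NetMF matrix and a sparse substitute. Its proof estimates every singular value of the error, and it relies on a spectral sparsification theorem to reach the output of the algorithm.

We show that both steps can be removed. For any spectral sparsifier, the bound follows by expanding one difference of squares, and it comes out slightly stronger. For the algorithm itself, it follows from the variance of a single sample, with no effective resistances and no eigenvalues. This gives failure probability at most $\delta$ from $Tm\epsilon^{-2}\log(e/\delta)$ samples, where $m$ is the number of edges, $T$ the window size and $\epsilon$ the accuracy. We also recover the singular value bound of Qiu et al.

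## 1 Introduction

NetMF [3] embeds a network by factorizing the entrywise truncated logarithm of a random-walk matrix. That matrix is dense, so NetSMF [1] estimates it from sampled paths. The main theorem of [1], its Theorem 3, bounds the resulting error in Frobenius norm.

The existing proof has two layers. The first is the theorem of Cheng et al. [2] that path sampling produces a spectral sparsifier. It compares long walks with one-step and two-step walks, bounds effective resistances, and invokes a sampling theorem that rests on matrix concentration. The second layer uses the Courant–Fischer theorem and a product inequality for singular values to bound each singular value of the error, and then sums the squares. We know of no simpler published proof. The later analysis of PSNE [4] starts from the same sparsification theorem and the same singular value lemma.

Our idea is to use the inner product behind the Frobenius norm. If a symmetric matrix $\Delta$ lies between $-B$ and $B$ in the semidefinite order, then
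$$0\le \operatorname{tr}\big[(B-\Delta)(B+\Delta)\big]=\|B\|_F^2-\|\Delta\|_F^2 .$$
This replaces the second layer. Moreover, variances of independent samples add in this norm, and the weight of a sampled path is controlled by the degrees of its endpoints. This replaces both layers at once (Table 1).

**Table 1: Ingredients of the Frobenius bound for the output of the algorithm.**

| | [1] with [2] | This paper |
|---|:-:|:-:|
| Law of a sampled path | ✓ | ✓ |
| Truncated logarithm is Lipschitz | ✓ | ✓ |
| Spectral comparison of walk powers | ✓ | |
| Effective resistances | ✓ | |
| Concentration in operator norm | ✓ | |
| Courant–Fischer theorem | ✓ | |
| Product inequality for singular values | ✓ | |
| A variance and a scalar exponential moment | | ✓ |

The contributions are as follows.

**Simplicity.** Under the hypothesis of [1], the main theorem takes one chain of inequalities and one trace identity (Theorem 2). This proof is independent of our sampling results.

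**Full Strength.** We recover both error bounds of [1], with the same constant, for all weighted networks. The Frobenius bound improves on every irregular network.

**A Direct Guarantee.** We prove the Frobenius bound for the algorithm from first principles (Theorem 3). At a fixed failure probability, the number of samples needs no factor $\log n$.

## 2 Preliminaries

Let $G$ be an undirected network on $[n]=\{1,\dots,n\}$ with $m$ edges and a symmetric nonnegative adjacency matrix $A$. The degrees $d_i=\sum_j A_{ij}$ are positive and ordered so that $d_{\min}=d_1\le\dots\le d_n$. Table 2 lists the notation. Throughout, $0<\epsilon\le 1/2$.

**Table 2: Notations.**

| Notation | Description |
|---|---|
| $D$, $\operatorname{vol}(G)$ | $\operatorname{diag}(d_1,\dots,d_n)$ and $\sum_i d_i$ |
| $T$, $b$ | window size and number of negative samples |
| $W$ | $\frac1T\sum_{r=1}^T D(D^{-1}A)^r$ |
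| $L$, $\widetilde L$ | $D-W$ and a symmetric approximation of it |
| $M$, $\widetilde M$ | $D^{-1}(D-L)D^{-1}$ and $D^{-1}(D-\widetilde L)D^{-1}$ |
| $\Delta$ | $\widetilde M-M=D^{-1}(L-\widetilde L)D^{-1}$ |
| $s$ | $\big(\sum_i d_i^{-2}\big)^{1/2}$ |
| $\chi_{ij}$ | the $i$-th standard basis vector minus the $j$-th |
| $\sigma_i$ | the $i$-th largest singular value |
| $P\preceq Q$ | $Q-P$ is positive semidefinite |

We write $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the length of a vector or the operator norm of a matrix.

The matrix $W$ is symmetric and nonnegative. Its row sums are $d_i$, because $D^{-1}A$ is stochastic. Hence
$$L=\frac12\sum_{i,j}W_{ij}\,\chi_{ij}\chi_{ij}^\top. \tag{1}$$

Let $\ell(x)=\log\max(1,x)$ be the truncated logarithm, applied to matrices entry by entry. The quantity to be bounded is
$$\mathrm{Err}=\Big\|\ell\Big(\tfrac{\operatorname{vol}(G)}{b}\widetilde M\Big)-\ell\Big(\tfrac{\operatorname{vol}(G)}{b}M\Big)\Big\|_F .$$
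The function $\ell$ is 1-Lipschitz on $\mathbb R$. So, as in [1],
$$\mathrm{Err}\le \frac{\operatorname{vol}(G)}{b}\,\|\Delta\|_F. \tag{2}$$

## 3 The Error Bound as a Difference of Squares

This section describes the two settings, an arbitrary sparsifier and the output of the algorithm, and then states the bounds.

### 3.1 Spectral Sparsifiers

**Definition 1** (Spectral similarity, as in [1]). A symmetric matrix $\widetilde L$ is a *$(1+\epsilon)$-spectral sparsifier* of $L$ if
$$(1-\epsilon)\widetilde L\preceq L\preceq(1+\epsilon)\widetilde L .$$

This is the hypothesis under which Qiu et al. prove their Theorems 2 and 3.

### 3.2 The Sampling Algorithm

NetSMF builds $\widetilde L$ with the path sampler of [2]. Whenever we discuss this sampler, $G$ has no self-loops.

**Step 1: Draw a Path.** Choose $r\in[T]$, then $k\in[r]$, then one of the $2m$ oriented edges, each uniformly. Call the edge $(u_{k-1},u_k)$. Run independent random walks with transition matrix $D^{-1}A$, for $k-1$ steps from $u_{k-1}$ and for $r-k$ steps from $u_k$. This gives a walk $(u_0,\dots,u_r)$.

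**Step 2: Weight Its Endpoints.** With $a_j=A_{u_{j-1}u_j}$, put
$$u=u_0,\qquad v=u_r,\qquad h=\frac{rm}{\sum_{j=1}^r 1/a_j}.$$

**Step 3: Average.** Let $\widetilde L$ be the mean of $N$ independent copies of $h\,\chi_{uv}\chi_{uv}^\top$.

In [1], the number $N$ is called $M$ and the weight $h$ is written $2rm/Z$. The orientation of the edge is left unspecified there. It does not affect the law of $\widetilde L$, since flipping the edge and replacing $k$ by $r+1-k$ only reverses the walk.

### 3.3 Approximation Error Analysis

We begin with the two bounds of Qiu et al. The second is the main theorem, and our proof of it does not use the first.

**Theorem 1** ([1, Theorem 2]). *If $\widetilde L$ is a $(1+\epsilon)$-spectral sparsifier of $L$, then $\sigma_i(\widetilde M-M)\le 4\epsilon/\sqrt{d_i d_{\min}}$ for all $i\in[n]$.*

**Theorem 2** (Strengthening of [1, Theorem 3]). *If $\widetilde L$ is a $(1+\epsilon)$-spectral sparsifier of $L$, then*
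$$\mathrm{Err}\;\le\;\frac{4\epsilon\operatorname{vol}(G)}{b}\sqrt{\sum_{i=1}^n\frac1{d_i^2}}\;\le\;\frac{4\epsilon\operatorname{vol}(G)}{b\sqrt{d_{\min}}}\sqrt{\sum_{i=1}^n\frac1{d_i}}. \tag{3}$$

The last expression is the bound in [1].

Next we obtain the same conclusions for the algorithm, without assuming that its output is a spectral sparsifier. Put $\rho=Tm$. If $G$ is unweighted, one may instead take $\rho=m/d_{\min}$.

**Theorem 3.** *For the matrix $\widetilde L$ of Section 3.2, we have $\mathbb E\|\Delta\|_F^2\le 2\rho s^2/N$, and (3) fails with probability at most $\exp(1-N\epsilon^2/\rho)$.*

**Theorem 4.** *For the same $\widetilde L$, the conclusion of Theorem 1 fails with probability at most $2n\exp(-N\epsilon^2/\rho)$.*

All four proofs are in the Appendix. The only cited result they use is the Golden–Thompson inequality, and it enters Theorem 4 alone.

**Example.** Qiu et al. illustrate their method with $n=10^6$, $m=10^7$, $T=10$ and $\epsilon=0.1$, using about $1.4\times10^{11}$ samples. If this network is unweighted, Theorem 3 shows that $1.5\times10^{10}$ samples give (3) with failure probability below $10^{-6}$.

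**Discussion of the Bounds.** The two bounds in (3) agree exactly when $G$ is regular. If one degree is $1$ and the others are of order $\sqrt n$, the first is smaller by a factor of order $n^{1/4}$.

The route through [2] uses $O(Tm\epsilon^{-2}\log n)$ samples for failure probability $1/n$. Theorem 3 achieves this with any $N\ge Tm\epsilon^{-2}(1+\log n)$. We do not reprove the sparsification theorem of [2], which [1] quotes as its Theorem 1. That theorem gives an error relative to $L$, which is more than either error bound needs.

## 4 Related Work

The tools we use are standard. What we add is the observation that they suffice for NetSMF, together with the resulting bounds.

### 4.1 Network Embedding

The theorems being reproved and the reduction (2) are due to Qiu et al. [1]. A similar reduction appears for NetMF [3]. Our Lemma 1 restates Lemma 4 of [1] in the semidefinite order and proves it directly. LightNE 2.0 [5] uses $1/d_u+1/d_v$ as a proxy for effective resistance, and justifies this through the spectral gap. Here the degrees enter through the error matrix itself, so no gap is needed.

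### 4.2 Matrix Inequalities

It is known that $\pm\Delta\preceq B$ implies the corresponding inequality in every unitarily invariant norm; see Bhatia and Kittaneh [6]. We need only the elementary Frobenius case. The dimension count in the proof of Theorem 1 is the classical one behind the minimax principle.

### 4.3 Sparsification by Sampling

The law of the sampled path is due to Cheng et al. [2, Lemmas 3.3 and 3.4], and we rederive it in Lemma 2. Bounding a Frobenius error by a variance is familiar from randomized matrix multiplication [7]. Charalambides and Hero [8] apply that primitive to edge sampling, and Wang and Lopes [9] compute moments of the Frobenius error of sampled Laplacians.

Lemma 3 is a weak form of the Bernstein inequality in Hilbert space; see Pinelis [10]. The proof of Theorem 4 is the method of Ahlswede and Winter [11]. Concentration after normalizing by degrees also appears in [12, 13].

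## 5 Conclusion

The main theorem of NetSMF follows from the sandwich $\pm\Delta\preceq4\epsilon D^{-1}$ and one trace identity. For the algorithm, it follows from unbiasedness and the inequality $h\le Tm\min(d_u,d_v)$. Neither argument estimates a singular value or an effective resistance.

**Future Work.** Inequality (2) ignores that the logarithm flattens on large entries. Combining this effect with entrywise variances may give smaller error bounds.

## APPENDIX

### A. Arbitrary Sparsifiers

**Lemma 1.** *If $\widetilde L$ is a $(1+\epsilon)$-spectral sparsifier of $L$, then $\pm\Delta\preceq4\epsilon D^{-1}$.*

*Proof.* Apply $0\le(x_i-x_j)^2\le2x_i^2+2x_j^2$ in (1) to get $0\preceq L\preceq2D$. Definition 1 and $\epsilon\le1/2$ then give
$$\pm(L-\widetilde L)\;\preceq\;\epsilon\widetilde L\;\preceq\;\frac{\epsilon}{1-\epsilon}L\;\preceq\;4\epsilon D .$$
Multiply by $D^{-1}$ on the left and on the right. ∎

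**Proof of Theorem 1.** By Lemma 1, the symmetric matrix $K=D^{1/2}\Delta D^{1/2}$ satisfies $\|K\|\le4\epsilon$. The span of the first $i$ right singular vectors of $\Delta$ has dimension $i$, so it contains a unit vector $x$ with $x_1=\dots=x_{i-1}=0$. Then
$$\sigma_i(\Delta)\le\|\Delta x\|=\|D^{-1/2}KD^{-1/2}x\|\le d_{\min}^{-1/2}\cdot4\epsilon\cdot d_i^{-1/2}.\qquad∎$$

**Proof of Theorem 2.** Positive semidefinite matrices $P,Q$ satisfy $\operatorname{tr}(PQ)=\|P^{1/2}Q^{1/2}\|_F^2\ge0$. So Lemma 1 gives
$$0\le\operatorname{tr}\big[(4\epsilon D^{-1}-\Delta)(4\epsilon D^{-1}+\Delta)\big]=16\epsilon^2s^2-\|\Delta\|_F^2 .$$
With (2), this is the first inequality of (3). The second holds because $d_i^2\ge d_id_{\min}$. ∎

### B. The Output of the Algorithm

This part does not use Lemma 1 or Theorem 2.

**Lemma 2.** *A sample $(u,v,h)$ satisfies $h\le\rho\min(d_u,d_v)$. For every scalar or matrix valued function $f$ on $[n]^2$,*
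$$\mathbb E\,[h\,f(u,v)]=\frac12\sum_{i,j}W_{ij}\,f(i,j). \tag{4}$$

*Proof.* Keep only the first or the last term in the denominator of $h$. This gives $h\le rm\min(a_1,a_r)\le Tm\min(d_u,d_v)$. In the unweighted case, $h=m\le(m/d_{\min})\min(d_u,d_v)$.

For a walk $p=(u_0,\dots,u_r)$, let $w(p)=\prod_{j=1}^r a_j\big/\prod_{j=1}^{r-1}d_{u_j}$. Given $r$ and $k$, the probability of drawing $p$ is
$$\frac1{2m}\prod_{j<k}\frac{a_j}{d_{u_j}}\prod_{j>k}\frac{a_j}{d_{u_{j-1}}}=\frac{w(p)}{2m\,a_k}.$$
Averaging over $k$ shows that, given $r$, the probability of $p$ is $w(p)/(2h)$. The sum of $w(p)$ over all $r$-step walks from $i$ to $j$ is the $(i,j)$ entry of $D(D^{-1}A)^r$. Averaging over $r$ gives (4). ∎

**Lemma 3.** *Let $Y_1,\dots,Y_N$ be independent copies of a random vector $Y$ in a Euclidean space with norm $|\cdot|$. Suppose that $\mathbb EY=0$ and $|Y|\le1$, and let $\nu=\mathbb E|Y|^2$. Then*
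$$\mathbb E\exp|Y_1+\dots+Y_N|\le\exp\big(1+\tfrac32N\nu\big).$$

*Proof.* Let $\phi(S)=\sqrt{1+|S|^2}$, the length of the vector $(1,S)$. Fix $S$ and put $\xi=\phi(S+Y)-\phi(S)$. The triangle inequality gives $|\xi|\le|Y|\le1$. Since $\mathbb EY=0$ and $\phi\ge1$, Jensen's inequality gives
$$\mathbb E\,\phi(S+Y)\le\sqrt{\phi(S)^2+\nu}\le\phi(S)+\nu/2 .$$
Now use $e^z\le1+z+z^2$ for $|z|\le1$ to get $\mathbb Ee^\xi\le1+\nu/2+\nu\le e^{3\nu/2}$. Thus adding one independent summand multiplies $\mathbb Ee^{\phi}$ by at most $e^{3\nu/2}$. The claim follows from $\phi(0)=1$ and $\phi(S)\ge|S|$. ∎

**Proof of Theorem 3.** Let $X=h\,D^{-1}\chi_{uv}\chi_{uv}^\top D^{-1}$. By (4) and (1), $\mathbb EX=D^{-1}LD^{-1}$. Hence
$$\Delta=-\frac1N\sum_{t=1}^N(X_t-\mathbb EX), \tag{5}$$
where the $X_t$ are independent copies of $X$. The matrix $X$ has rank at most one, and Lemma 2 gives
$$\|X\|_F\le h\,(d_u^{-2}+d_v^{-2})\le\rho\,(d_u^{-1}+d_v^{-1})\le2\rho s .$$
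Square the first of these bounds and use both parts of Lemma 2:
$$\mathbb E\|X\|_F^2\le2\,\mathbb E\big[h^2(d_u^{-4}+d_v^{-4})\big]\le2\rho\,\mathbb E\big[h\,(d_u^{-3}+d_v^{-3})\big]=2\rho\sum_i d_i\cdot d_i^{-3}=2\rho s^2 .$$
Variances add in (5), so $\mathbb E\|\Delta\|_F^2\le2\rho s^2/N$.

For the tail bound, apply Lemma 3 in the Frobenius norm to
$$Y=\frac{\epsilon}{2\rho s}(X-\mathbb EX).$$
Here $\|Y\|_F\le2\epsilon\le1$ and $\nu\le\epsilon^2/(2\rho)$. By (5), the event $\|\Delta\|_F>4\epsilon s$ is the event $\|\sum_tY_t\|_F>2N\epsilon^2/\rho$. By Markov's inequality, its probability is at most
$$\exp\Big(1+\frac{3N\epsilon^2}{4\rho}-\frac{2N\epsilon^2}{\rho}\Big)\le\exp\Big(1-\frac{N\epsilon^2}{\rho}\Big).$$
Outside this event, (2) gives (3). ∎

The last proof uses the Golden–Thompson inequality [14, 15]: for real symmetric $P$ and $Q$, $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$.

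**Proof of Theorem 4.** The proof of Theorem 1 needs only $\|K\|\le4\epsilon$, where $K=D^{1/2}\Delta D^{1/2}$. Let $R=D^{1/2}XD^{1/2}$, with $X$ as above. This matrix is positive semidefinite, with trace at most $h(d_u^{-1}+d_v^{-1})\le2\rho$. So $R$ and $\mathbb ER$ both lie between $0$ and $2\rho I$, and $R^2\preceq2\rho R$. Also $\mathbb ER=D^{-1/2}LD^{-1/2}\preceq2I$ by (1).

Fix a sign and put $Y=\pm\frac{\epsilon}{2\rho}(R-\mathbb ER)$. Then $\mathbb EY=0$, $\|Y\|\le1$, and
$$\mathbb EY^2\preceq\frac{\epsilon^2}{4\rho^2}\,\mathbb ER^2\preceq\frac{\epsilon^2}{\rho}I .$$
Since $e^Y\preceq I+Y+Y^2$, we get $\mathbb Ee^Y\preceq e^{\epsilon^2/\rho}I$. Applying Golden–Thompson to one independent summand at a time yields
$$\mathbb E\operatorname{tr}\exp\Big(\sum_{t=1}^NY_t\Big)\le n\,e^{N\epsilon^2/\rho}.$$
By (5), $\sum_tY_t=\mp\frac{N\epsilon}{2\rho}K$. If $\mp K$ has an eigenvalue above $4\epsilon$, the trace exceeds $e^{2N\epsilon^2/\rho}$. By Markov's inequality, this has probability at most $ne^{-N\epsilon^2/\rho}$. Adding the bounds for the two signs finishes the proof. ∎
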